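# Moment constrained optimal dividends: consistent planning with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounding the expected discounted number of dividends by $1/k$ makes the optimal dividend problem time-inconsistent. Christensen and Lindensjö derived a precommitment solution and a Markov equilibrium. We study their game, in their diffusion model and for $0<k<1$, when pure strategies may depend on the past and an agent may deviate by withholding dividends for any length of time. The equilibrium values form an explicit interval with the Markov value in its interior. The best value is attained using one barrier for the first dividend and a higher barrier for all later ones. The precommitment value is an equilibrium value if and only if the initial surplus is above an explicit level and $k\le k^*$. The threshold $k^*$ always exceeds $1/2$, and this constant is sharp. The Markov value can also be strictly improved by equilibria whose value never depends on the past.

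## 1 Introduction

Let the surplus of a company be given under $\mathbb P_x$ by
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t-dD_t,\qquad X_0=x\ge0,$$
where $W$ is a Wiener process and $D_t=\sum_{n:\tau_n<t}\zeta_n$. The dividend policy $S=(\tau_n,\zeta_n)_{n\ge1}$ consists of stopping times, strictly increasing while finite and tending to infinity, and $\mathcal F_{\tau_n}$-measurable amounts $0<\zeta_n\le X_{\tau_n}$. With $\tau$ the time of ruin and $r>0$, put
$$J(x;S)=\mathbb E_x\Big(\sum_{n:\tau_n\le\tau}e^{-r\tau_n}\zeta_n\Big),\qquad R(x;S)=\mathbb E_x\Big(\sum_{n:\tau_n\le\tau}e^{-r\tau_n}\Big).$$
Christensen and Lindensjö [6] proposed to maximize $J$ under the moment constraint
$$R(x;S)\le 1/k.\tag{MC}$$
They computed the precommitment value $V(x)$, which is the supremum of $J(x;S)$ when (MC) is imposed at time $0$ only. They also found an equilibrium of the game in which every future agent must respect (MC) and acts on the current surplus alone.

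A company, however, knows its own dividend record. This matters because (MC) looks forward: whether a dividend is *permitted* today depends on how later agents react to it. We therefore ask what consistent planning can achieve when they are able to react, and whether it can achieve precommitment.

We work under Assumption 2.1, with pure strategies and the equilibrium notion of Definition 3.2. The answers are as follows.

- For every $x>0$, the equilibrium values form an explicit compact interval. Its interior contains the Markov value of [6] (Theorem 3.5).
- There is an explicit $k^*\in(\frac12,1)$ such that the best equilibrium is optimal among all plans that always respect (MC) if and only if $k\le k^*$. It attains $V(x)$ if and only if, in addition, $x$ is at least an explicit level $b^\circ$ (Theorem 4.1). Thus a budget $1/k\ge2$ makes the precommitment solution for $x\ge b^\circ$ an equilibrium outcome in every model. No smaller budget does so (Proposition A.1).
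- For every $k\in(0,1)$, the Markov value is strictly improved by an equilibrium whose value depends on the current surplus only, even after deviations (Theorem 4.2).
- As $k\searrow0$, the loss that (MC) causes in the best equilibrium is asymptotically $3/4$ of the loss in the Markov equilibrium (Theorem 5.1). The same theorem proves the insensitivity to small $k$ that was observed numerically and left open in [6, Section 5.1].

Section 2 contains the model and preliminaries. Section 3 determines the equilibrium values, and Section 4 compares them with precommitment. Section 5 gives an example and the asymptotics. Appendix A treats the sharpness of the constant $1/2$. Proofs not given in the text are in Appendix B.

### 1.1 Background and related literature

Consistent planning goes back to Strotz [15]. The closest work to ours is [6], whose model and Markov equilibrium we use. The game-theoretic approach to expectation constraints was continued in [5], which treats stopping with randomized, state-dependent strategies. Equilibrium threshold strategies for a dividend problem with a ruin penalty are found in [14].

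Optimal equilibria among Markov stopping rules are studied in [9]. Non-Markovian time-inconsistent control is developed in [8], and [7] treats equilibrium dividends that depend on the running minimum. In these three papers the inconsistency comes from preferences. To our knowledge, the history-dependent equilibria of the game in [6] have not been studied.

Several of our tools come from discrete-time economics. Supporting good outcomes by the worst equilibrium is the idea of [1], and recursive bounds on equilibrium values are developed in [2]. These ideas are applied to time-inconsistent policy in [4] and to self-control in [3]. Multipliers on forward-looking constraints are used in [11]. Equilibria with history-independent values underlie the refinement in [10]. The feature particular to our problem is that all agents have the same preferences, and later agents deter an early dividend by making it *inadmissible*.

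## 2 Model formulation and preliminaries

The following is assumed throughout. The conditions on $\mu$ and $\sigma$ are those of [6].

**Assumption 2.1.** The functions $\mu,\sigma$ are continuously differentiable, and $\mu,\sigma,\mu',\sigma'$ are Lipschitz. Moreover, $\sigma^2>0$ on $[0,\infty)$, $\sup_{x\ge0}\mu'(x)<r$, $\mu(0)>0$ and $0<k<1$.

Put $m=1/k-1$. Let $Y$ be the uncontrolled surplus, absorbed at $0$. Discounted quantities are set to zero at time $\infty$. A function $f\ge0$ is *excessive* if $f(x)\ge\mathbb E_x(e^{-r\theta}f(Y_\theta))$ for all $x$ and all stopping times $\theta$.

Let $g$ solve $A_Xg:=\mu g'+\frac12\sigma^2g''=rg$ with $g(0)=0$ and $g'(0)>0$. By [6, Lemma 2.2], $g\in C^3(0,\infty)$, $g'>0$ and $g'(\infty)=\infty$. Also, there is $x^*\in(0,\infty)$ with $g''<0$ to its left and $g''>0$ to its right. The hitting time $\theta_b$ of $b$ by $Y$ satisfies $\mathbb E_x(e^{-r\theta_b})=g(x)/g(b)$ for $x\le b$.

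For $b\ge x^*$ define
$$F_b(x)=\frac{g(x\wedge b)}{g'(b)}+(x-b)^+,\qquad \Phi_b(x)=F_b(x)-x,\qquad \gamma(b)=\frac{g(b)}{g'(b)}-b.$$

For $0\le a<b$, the *band* $(a,b)$ is the policy that reduces the surplus to $a$ whenever it is at least $b$. By [6, Proposition 2.4],
$$J(x;a,b)=v(a,b)\,g(x\wedge b)+(x-b)^+,\qquad R(x;a,b)=\frac{g(x\wedge b)}{g(b)-g(a)},\tag{2.1}$$
where $v(a,b)=(b-a)/(g(b)-g(a))$. Two kinds of band will be important.

- A band is *tight* if $g(a)=(1-k)g(b)$. Then $R(\cdot\,;a,b)\le1/k$, and $R(y;a,b)\le m$ if and only if $y\le a$.
- A band is *balanced* if $0<a<x^*<b$ and $g'(a)=g'(b)$.

We use three known results. Numbering in [6] refers to the arXiv version.

**Proposition 2.2.**

(i) ([13, Theorem 4.3]; see [6, Proposition 2.6].) Every policy satisfies $J(x;S)\le U(x):=F_{x^*}(x)$.

(ii) ([12, Theorem 2.1]; see [6, Proposition 3.1(i)].) A balanced band $(a,b)$ is optimal when each dividend has the fixed cost
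$$c=b-a-\frac{g(b)-g(a)}{g'(b)}=\Phi_b(a)-\gamma(b)>0.$$
That is, $J(x;S)-cR(x;S)\le F_b(x)$ for all $x$ and $S$, with equality for $S=(a,b)$.

(iii) ([6, Lemma 4.4 and Theorem 4.5].) Exactly one tight band $(\hat a,\hat b)$ satisfies $v(\hat a,\hat b)=1/g'(\hat b)$, and $0<\hat a<x^*<\hat b$. It is a Markov equilibrium with value $F_{\hat b}$.

The next three lemmas follow from the shape of $g$.

**Lemma 2.3.** Let $b\ge x^*$.

(i) There is $p_b\in[0,x^*]$ such that $\Phi_b$ increases strictly on $[0,p_b]$, decreases strictly on $[p_b,b]$ and equals $\gamma(b)$ on $[b,\infty)$. If $(a,b)$ is balanced, then $p_b=a$. Moreover, $F_b\le g/g'(b)$ and
$$\Phi_b(x)\ge\min\{\Phi_b(y),\gamma(b)\}\qquad\text{for }y\le x.\tag{2.2}$$

(ii) For $w\ge1/g'(b)$, the function $wg(x\wedge b)+(x-b)^+$ is excessive. In particular, $F_b$ is excessive.

(iii) Both $\gamma(b)$ and $F_b(x)$, for $x>0$, are continuous and strictly decreasing in $b$. The function $\gamma$ has a unique zero $\ell>x^*$, and $F_\ell(x)\ge x$. With
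$$v_0=1/g'(\ell),\qquad \phi(x)=v_0g(x)-x,$$
we have $\phi>0$ outside $\{0,\ell\}$, and $\phi$ increases strictly on $[\ell,\infty)$.

Note that $F_\ell$ is the value of the *liquidation band* $(0,\ell)$, which pays a single dividend.

**Lemma 2.4.** For each $k\in(0,1)$, exactly one band $(a^\circ,b^\circ)$ is both balanced and tight, and every balanced band arises in this way. These bands widen strictly and continuously at both ends as $k$ increases, and they shrink to $x^*$ as $k\searrow0$. There is $k^*\in(\frac12,1)$ such that
$$v(a^\circ,b^\circ)\ge v_0\iff k\le k^*.$$

Explicitly, $k^*=1-g(a)/g(b)$, where $(a,b)$ is the balanced band with
$$\frac{g(b)-g(a)}{b-a}=\min_{x>0}\frac{g(x)}{x}.$$

We parametrize the tight bands by their upper level:
$$a(b)=g^{-1}\big((1-k)g(b)\big),\qquad v(b)=v(a(b),b),$$
$$C(b)=v(b)g(b)-b=v(b)g(a(b))-a(b).$$
Finally, put
$$b^\dagger=\max\{b\in(0,b^\circ]:v(b)\ge v_0\},\qquad a^\dagger=a(b^\dagger).\tag{2.3}$$

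**Lemma 2.5.**

(i) For $0<b<b^\circ$ we have $g'(a(b))>g'(b)$ and $C'(b)>0$.

(ii) We have $\hat b<\min\{b^\dagger,\ell\}$, $v'(\hat b)>0$ and
$$0<\gamma(\hat b)=C(\hat b)<C(b^\dagger)\le C(b^\circ)<\gamma(x^*).$$

(iii) If $k\le k^*$, then $b^\dagger=b^\circ$. If $k>k^*$, then $\ell<b^\dagger<b^\circ$ and $v(b^\dagger)=v_0$.

We may therefore define $s^\dagger$ and $s^\circ$ by
$$\gamma(s^\dagger)=C(b^\dagger),\qquad\gamma(s^\circ)=C(b^\circ),\qquad x^*<s^\circ\le s^\dagger<\hat b.\tag{2.4}$$
They coincide if and only if $k\le k^*$.

## 3 Time-consistent solutions with memory

A *history* is a finite sequence $h=(\omega_0,\dots,\omega_n)$ of continuous paths $\omega_i:[0,t_i]\to[0,\infty)$, absorbed at $0$, with $t_i\ge0$ and $\omega_i(0)<\omega_{i-1}(t_{i-1})$. The drops are the past dividends, and $x(h)=\omega_n(t_n)$ is the current surplus. An initial surplus is a one-point history.

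We write $h^t$ for $h$ with its last path prolonged by $(Y_u)_{u\le t}$, where $Y_0=x(h)$. For $0\le y<x(h)$, we write $h\triangleright y$ for $h$ followed by a dividend that leaves the surplus $y$.

**Definition 3.1.** A *plan* is a Borel function $\pi$ on histories, with $0\le\pi(h)\le x(h)$, such that for every $h$:

- the set $\{t\ge0:\pi(h^t)>0\}$ is closed for every path of $Y$;
- starting from $h$ and paying the amount $\pi$ whenever it is positive yields a dividend policy $S^h$.

We put $J(h)=J(x(h);S^h)$ and $R(h)=R(x(h);S^h)$.

Let $\tau_1$ be the first dividend time of $S^h$. The strong Markov property gives
$$J(h)=\mathbb E_{x(h)}\big(e^{-r\tau_1}J(h^{\tau_1})\big),\qquad R(h)=\mathbb E_{x(h)}\big(e^{-r\tau_1}R(h^{\tau_1})\big).\tag{3.1}$$
If $\pi(h)=x(h)-y>0$, then
$$J(h)=x(h)-y+J(h\triangleright y),\qquad R(h)=1+R(h\triangleright y).\tag{3.2}$$

**Definition 3.2 (Equilibrium).** A plan is an *equilibrium* if the following hold for every history $h$.

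- **(E1)** $R(h)\le1/k$.
- **(E2)** $J(h)\ge\mathbb E_{x(h)}\big(e^{-r\theta}J(h^\theta)\big)$ for every stopping time $\theta$.
- **(E3)** If $0\le y<x(h)$ and $R(h\triangleright y)\le m$, then $J(h)\ge x(h)-y+J(h\triangleright y)$.

The definition is discussed in Section 3.1. The Markov plan $(\hat a,\hat b)$ satisfies it. Indeed, (E1) and (E3) are part of [6, Theorem 4.5], and (E2) holds because $F_{\hat b}$ is excessive.

Our equilibria are built from *schedules*. A schedule is an eventually constant sequence $T=(a_n,b_n)_{n\ge1}$ with $0\le a_n<\min\{b_n,b_{n+1}\}$. Its $n$th dividend is paid as soon as the surplus is at least $b_n$, and leaves $a_n$. A band is a constant schedule. If $T'$ denotes $T$ without its first entry, then
$$\begin{aligned}J(x;T)&=\frac{g(x\wedge b_1)}{g(b_1)}\big((x\vee b_1)-a_1+J(a_1;T')\big),\\ R(x;T)&=\frac{g(x\wedge b_1)}{g(b_1)}\big(1+R(a_1;T')\big).\end{aligned}\tag{3.3}$$

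In a *scheduled plan*, some schedule $T$ is in force at each history. The plan prescribes $\pi(h)=x(h)-a_1$ if $x(h)\ge b_1$, and $\pi(h)=0$ otherwise. When the prescribed dividend is paid, $T'$ comes into force. The plan also names a new schedule after each of two kinds of deviation:

- an *unscheduled dividend*, which has the wrong time or the wrong size;
- a *skip*, where a dividend is due and time moves on without any payment. The new schedule is then in force strictly after the due time.

After a skip, the new schedule will always be a band $(a,b)$ that further skips leave in force. The set in Definition 3.1 is then empty or equal to $\{\tau_1\}\cup\{t>\tau_1:Y_t\ge b\}$, so it is closed. Moreover, $J(h)=J(x(h);T)$ and $R(h)=R(x(h);T)$ for the schedule $T$ in force.

We need one result that produces equilibria and one that bounds them.

**Proposition 3.3.** Suppose that a schedule $T$ and all its tails satisfy $R\le1/k$ and $J\ge F_\ell$ on $[0,\infty)$. Then there is an equilibrium that plays $T$ from every initial surplus.

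In this equilibrium a skip leads to the liquidation band. An unscheduled dividend leads to the Markov equilibrium, preceded if necessary by just enough small dividends to make the unscheduled one inadmissible.

**Lemma 3.4.** Let a plan satisfy (E1), and let $b\ge x^*$ and $\lambda\ge0$. Suppose that
$$J(h)-x(h)\le\gamma(b)+\lambda\big(1+R(h)\big)\qquad\text{whenever }R(h)\le m.\tag{3.4}$$
Then $J(h)-\lambda R(h)\le F_b(x(h))$ for every history $h$.

**Theorem 3.5 (Equilibrium values).**

(i) Every equilibrium satisfies $F_\ell(x(h))\le J(h)\le F_{s^\dagger}(x(h))$ at every history.

(ii) For each $s\in[s^\dagger,\ell]$, there is an equilibrium with value $F_s(x)$ at every initial surplus $x$. For $s=s^\dagger$, it pays the first dividend at the barrier $s^\dagger$ and all later ones at the barrier $b^\dagger>s^\dagger$, each time leaving $a^\dagger$.

Hence the set of equilibrium values at $x>0$ is $[F_\ell(x),F_{s^\dagger}(x)]$, and $F_{\hat b}(x)$ lies in its interior.

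*Proof.* **Step 1: attainment.** Let $s\in[s^\dagger,\ell]$, so that $0\le\gamma(s)\le C(b^\dagger)$. By continuity there is $\alpha\in[0,a^\dagger]$ with $J(\alpha;a^\dagger,b^\dagger)-\alpha=\gamma(s)$. For $s=s^\dagger$ take $\alpha=a^\dagger$.

Let $T$ consist of $(\alpha,s)$ followed by the band $(a^\dagger,b^\dagger)$. By (3.3), $J(\cdot\,;T)=F_s\ge F_\ell$ and $R(\cdot\,;T)\le1+m$. The tail $(a^\dagger,b^\dagger)$ is tight. Its value is at least $v_0g\ge F_\ell$ on $[0,b^\dagger]$. Beyond $b^\dagger$ its value has slope $1$, while $F_\ell'\le1$ there. Proposition 3.3 now gives (ii).

**Step 2: the lower bound.** Consider any equilibrium. Since $R(h\triangleright0)=0$, (E3) gives $J(h)\ge x(h)$ for all $h$. Applying (E2) with the entry time of $[\ell,\infty)$ gives $J(h)\ge F_\ell(x(h))$.

**Step 3: a bound that uses only (E1).** The cost attached to $(a^\circ,b^\circ)$ in Proposition 2.2(ii) is $c^\circ=k\big(C(b^\circ)-\gamma(b^\circ)\big)$, by tightness. Also $\max\Phi_{b^\circ}=\Phi_{b^\circ}(a^\circ)=\gamma(b^\circ)+c^\circ$. So if $R(h)\le m$, Proposition 2.2(ii) yields
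$$J(h)-x(h)\le\gamma(b^\circ)+c^\circ\big(1+R(h)\big)\le C(b^\circ)=\gamma(s^\circ).\tag{3.5}$$
Lemma 3.4 with $\lambda=0$ gives
$$J(h)\le F_{s^\circ}(x(h))\qquad\text{for all }h.\tag{3.6}$$
This proves (i) when $k\le k^*$.

**Step 4: the upper bound for $k>k^*$.** Now $\ell<b^\dagger<b^\circ$. We use the lower bound of Step 2 to improve (3.5). For $b\in[b^\dagger,b^\circ]$ put
$$\lambda(b)=k\big(\phi(b)-\gamma(b)\big)=k\,g(b)\Big(v_0-\frac1{g'(b)}\Big),$$
which is positive and increasing in $b$. Let $Q(b)$ be the statement (3.4) with $\lambda=\lambda(b)$. Equivalently,
$$Q(b):\qquad J(h)-x(h)\le\phi(b)-\lambda(b)\big(m-R(h)\big)\quad\text{whenever }R(h)\le m.$$

Since $v(b^\circ)<v_0$, we have $c^\circ<\lambda(b^\circ)$, so (3.5) implies $Q(b^\circ)$. The set of $b\in[b^\dagger,b^\circ]$ for which $Q(b)$ holds is closed. Let $b$ be its least element, and suppose that $b>b^\dagger$.

Write $a=a(b)$, so that $a<x^*$. By Lemma 2.5, $g'(a)\ge g'(b)>g'(\ell)$. Hence there is $\eta\ge0$ with
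$$(1+\eta)\Big(v_0-\frac1{g'(b)}\Big)=v_0-\frac1{g'(a)}.\tag{3.7}$$
Let $R(h)\le m$ and $y=x(h)$. Lemma 3.4 and Step 2 give
$$J(h)-y-\lambda(b)R(h)\le\Phi_b(y),\qquad J(h)-y\ge\Phi_\ell(y).$$
Multiply the first inequality by $1+\eta$ and subtract $\eta$ times the second:
$$J(h)-y-(1+\eta)\lambda(b)R(h)\le\Psi(y):=(1+\eta)\Phi_b(y)-\eta\,\Phi_\ell(y).$$

On $[0,\ell]$, (3.7) gives $\Psi(y)=g(y)/g'(a)-y$, which increases on $[0,a]$ and decreases on $[a,\ell]$. On $[\ell,\infty)$ we have $\Psi=(1+\eta)\Phi_b$, which is non-increasing. Therefore $\Psi\le g(a)/g'(a)-a$.

By tightness and (3.7), $(1+\eta)\lambda(b)\,m=g(a)\big(v_0-1/g'(a)\big)$. We obtain
$$J(h)-y\le\phi(a)-(1+\eta)\lambda(b)\big(m-R(h)\big)\le\phi(a)-\lambda(b)\big(m-R(h)\big).\tag{3.8}$$

Since $b>b^\dagger$, we have $v(b)<v_0$, and so
$$\phi(b)-\phi(a)=\big(v_0-v(b)\big)\big(g(b)-g(a)\big)>0.$$
For $b'<b$ close to $b$, we thus have $\phi(b')\ge\phi(a)$ and $\lambda(b')\le\lambda(b)$. Then (3.8) implies $Q(b')$, which contradicts the minimality of $b$.

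Hence $Q(b^\dagger)$ holds. In particular, $R(h)\le m$ implies
$$J(h)-x(h)\le\phi(b^\dagger)=C(b^\dagger)=\gamma(s^\dagger).$$
Lemma 3.4 with $\lambda=0$ completes the proof of (i). The last assertion follows from $s^\dagger<\hat b<\ell$ and Lemma 2.3(iii). ∎

### 3.1 Discussion of the equilibrium definition

Conditions (E1) and (E3) are (EqI) and (EqIII) of [6], with histories in place of states. As there, the admissibility of a dividend is judged by what later agents will actually do after it, and this may include an immediate further payment.

Condition (E2) says that no agent gains by withholding dividends for any period. It implies both the first order condition (EqII) and the strong condition (EqII′) of [6], which concern short periods only.

The equilibria we construct therefore also satisfy those local conditions. Since (3.6) uses only (E1), the best value for $k\le k^*$ is the same under each version. The lower bound, and the upper bound for $k>k^*$, use (E2) in full. We make no claim about these two bounds under the local versions.

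## 4 Comparison with the precommitment solution

The precommitment value can be out of reach for two reasons. Later agents must respect (MC), and they must also be willing to follow the plan. The next theorem separates the two.

**Theorem 4.1 (Precommitment as an equilibrium).** Let $x>0$.

(i) The largest value at $x$ among all plans satisfying (E1) is $F_{s^\circ}(x)$. It is an equilibrium value if and only if $k\le k^*$.

(ii) $V(x)=F_{s^\circ}(x)$ if $x\ge b^\circ$, and $V(x)>F_{s^\circ}(x)$ if $x<b^\circ$.

(iii) $V(x)$ is an equilibrium value if and only if $k\le k^*$ and $x\ge b^\circ$. In that case the band $(a^\circ,b^\circ)$ is optimal under precommitment and is played by an equilibrium.

The condition $k\le k^*$ holds in every model when $k\le\frac12$.

*Proof.* (i) Let $T^\circ$ consist of $(a^\circ,s^\circ)$ followed by the band $(a^\circ,b^\circ)$. The scheduled plan that starts with $T^\circ$ and answers every deviation with $(a^\circ,b^\circ)$ satisfies (E1) and has value $F_{s^\circ}$. The claim follows from (3.6), (2.4) and Theorem 3.5.

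(ii) We use the Lagrangian argument of [6, Theorem 3.4]. If a balanced band $(a,b)$ with cost $c$ satisfies $R(x;a,b)=1/k$, then Proposition 2.2(ii) gives
$$V(x)=J(x;a,b)=F_b(x)+c/k.\tag{4.1}$$
For $x\ge b^\circ$ this applies to $(a^\circ,b^\circ)$. Hence $V(x)=x+C(b^\circ)=F_{s^\circ}(x)$.

Now let $x<b^\circ$. By Lemma 2.4 there is a balanced band $(a,b)$ with $g(b)-g(a)=kg(x)$. It lies strictly inside $(a^\circ,b^\circ)$, so it is tight for some $k'<k$. From $k'g(b)=kg(x)$ we get $x<b$. Thus $R(x;a,b)=1/k$ and (4.1) holds.

Put $z=x\vee s^\circ$ and $\rho=g(x\wedge s^\circ)/g(s^\circ)$. Apply (3.3), and then Proposition 2.2(ii) from the surplus $a^\circ$. This gives
$$J(x;T^\circ)-cR(x;T^\circ)\le\rho\big(z-c+\Phi_b(a^\circ)\big)<\rho\big(z+\gamma(b)\big)\le\rho F_b(z)\le F_b(x).$$
The strict inequality holds because $a\ne a^\circ$ is the only maximizer of $\Phi_b$. The last two use $z>x^*$ and the excessivity of $F_b$. Since $R(x;T^\circ)\le1/k$, we conclude that $F_{s^\circ}(x)<F_b(x)+c/k=V(x)$.

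(iii) The equivalence follows from (i) and (ii). For $k\le k^*$, the band $(a^\circ,b^\circ)=(a^\dagger,b^\dagger)$ satisfies the hypothesis of Proposition 3.3, as shown in Step 1 of the proof of Theorem 3.5. ∎

### 4.1 Equilibria without punishment

One may doubt that a decision maker would really accept a lower value because of an earlier lapse; see [10]. The Markov equilibrium can be improved without any such threat. In the following equilibria the past affects $R$ but never $J$.

**Theorem 4.2.** Let $b\in(\hat b,b^\circ]$ satisfy $v(b)>v(\hat b)$, and put $a=a(b)$. Then there is an equilibrium that plays the band $(a,b)$ from every initial surplus and satisfies
$$J(h)=J(x(h);a,b)>F_{\hat b}(x(h))\qquad\text{for every history with }x(h)>0.$$
Such a $b$ exists for every $k\in(0,1)$. For all sufficiently small $k$ one may take $b=b^\circ$.

*Proof.* Existence follows from $v'(\hat b)>0$. The statement about small $k$ is part of Theorem 5.1, whose proof does not use the present theorem. The strict inequality follows from $v(b)g>g/g'(\hat b)\ge F_{\hat b}$ on $(0,b]$, and from $C(b)>C(\hat b)$ beyond $b$.

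We first find a second band with the same coefficient $v=v(b)$ that uses up more of the budget. Since $1/g'(\hat b)<v<1/g'(x^*)$, there is $d\in(x^*,\hat b)$ with $v=1/g'(d)$. The function $\psi(x)=vg(x)-x$ equals $\Phi_d$ on $[0,d]$ and increases strictly on $[d,\infty)$. As $\gamma(d)>0$, there is $e\in(0,p_d)$ with $\psi(e)=\psi(d)$, and
$$\psi\text{ increases on }[0,e],\qquad\psi\ge\psi(e)\text{ on }[e,\infty).\tag{4.2}$$

From $\psi(a)=\psi(b)>\psi(d)$ we get $e<a$. From $v>1/g'(\hat b)$ and (2.2) we get
$$\psi(d)-\psi(\hat a)>\Phi_{\hat b}(d)-\Phi_{\hat b}(\hat a)\ge0,$$
so $\hat a<e$. Consequently
$$q:=g(e)/g(d)>g(\hat a)/g(\hat b)=1-k.$$

Let $T_j$ consist of $j$ copies of $(e,d)$ followed by the band $T_0=(a,b)$. Since $\psi(e)=\psi(d)$, induction in (3.3) gives $J(x;T_j)=vg(x)$ for $x\le d$. The numbers $R_j=R(e;T_j)$ satisfy $R_0\le m$ and $R_j=q(1+R_{j-1})$. Hence they converge to $q/(1-q)>m$. Let $n$ be the first index with $R_n>m$.

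The plan starts with $T_0$. An unscheduled dividend that leaves $y\le a$ puts $T_n$ in force. Every other deviation puts $T_0$ in force.

While $T_j$ with $1\le j\le n$ is in force, the surplus is at most $d$ and $R(h)\le1+R_{j-1}\le1/k$. Therefore (E1) holds, and $J(h)=J(x(h);a,b)$ at all histories. This function is excessive by Lemma 2.3(ii), since $v>1/g'(b)$. So (E2) holds.

For a prescribed dividend, (E3) is an equality. For an unscheduled dividend that leaves $y$ there are three cases.

- If $y>a$, then $R(h\triangleright y)=R(y;a,b)>m$, so the dividend is inadmissible.
- If $e\le y\le a$, then $R(h\triangleright y)\ge R_n>m$, so it is again inadmissible.
- If $y<e$, then $J(h)-x(h)=\psi(x(h)\wedge b)\ge\psi(y)=J(h\triangleright y)-y$ by (4.2).

This proves (E3). ∎

## 5 An example

Take the example of [6, Section 5], with constant $\mu=0.06$, $\sigma^2=0.03$ and $r=0.02$. Then $g(x)=e^{\alpha_1x}-e^{\alpha_2x}$ with $\alpha_{1,2}=-2\pm4/\sqrt3$. The numbers below are rounded, and no proof depends on them. We find
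$$x^*\approx1.14,\qquad\ell\approx3.23,\qquad k^*\approx0.83.$$

For $k=0.5$, the Markov equilibrium is $(\hat a,\hat b)\approx(0.38,1.99)$. The best equilibrium pays first at $s^\dagger\approx1.79$ and afterwards uses $(a^\circ,b^\circ)\approx(0.60,2.63)$. Here $v(b^\circ)\approx1.80$ exceeds $v(\hat b)\approx1.74$, so Theorem 4.2 applies with $b=b^\circ$.

| Value for $k=0.5$ | $x=1$ | $x=4$ |
|---|---|---|
| Worst equilibrium | 1.60 | 4.00 |
| Markov equilibrium of [6] | 2.35 | 5.24 |
| Equilibrium of Theorem 4.2 with $b=b^\circ$ | 2.43 | 5.43 |
| Best equilibrium | 2.50 | 5.43 |
| Precommitment | 2.64 | 5.43 |
| No constraint | 2.86 | 5.86 |

### 5.1 Sensitivity with respect to $k$

We return to the general model of Assumption 2.1. The worst equilibrium value $F_\ell$ does not depend on $k$. The precommitment value, the best equilibrium value and the Markov value all approach $U$ quadratically.

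**Theorem 5.1.** Fix $x>0$ and put
$$\kappa=\frac{r-\mu'(x^*)}{\sigma^2(x^*)},\qquad u_*=U(x^*)=\frac{\mu(x^*)}{r},\qquad u=U(x\wedge x^*).$$
As $k\searrow0$,
$$U(x)-V(x)\sim\frac{\kappa u^3}{12}k^2,\qquad U(x)-F_{s^\dagger}(x)\sim\frac{\kappa u_*^2u}{12}k^2,\qquad U(x)-F_{\hat b}(x)\sim\frac{\kappa u_*^2u}{9}k^2.$$
Moreover, $v(b^\circ)>v(\hat b)$ for all sufficiently small $k$.

In the limit, memory thus recovers exactly one quarter of the Markov loss, whatever the coefficients and the initial surplus.

## Appendix A. Model discussion

The threshold $k^*$ depends on the model only through $g$. Assumption 2.1 leaves enough freedom in $g$ to make the bound of Lemma 2.4 sharp.

**Proposition A.1.** For each $\varepsilon>0$ there is a model satisfying Assumption 2.1 with $k^*<\frac12+\varepsilon$.

*Proof.* Let $g\in C^\infty[0,\infty)$ satisfy $g(0)=0$ and $g'>0$. Suppose that $g''<0$ on $[0,x^*)$, $g''>0$ on $(x^*,\infty)$ and $g'''(x^*)>0$ for some $x^*>0$, and that $g''=g'$ for large $x$. We first show that $g$ comes from a model.

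The function $G=g/g'$ has bounded derivative. Choose $\Lambda>0$ with $rG'+\Lambda>0$ everywhere, and set
$$\mu(x)=rG(x^*)-\Lambda(x-x^*),\qquad\sigma^2=2(rG-\mu)\,g'/g''.$$
The functions $rG-\mu$ and $g''$ have the same sign and a simple zero at $x^*$. Hence $\sigma^2$ is smooth and positive. For large $x$ it is an increasing affine function plus a multiple of $e^{-x}$, so $\sigma'$ and $\sigma''$ are bounded. Thus Assumption 2.1 holds and $A_Xg=rg$.

Now let $b=2+2\varepsilon$. Choose such a $g$ with $g'(1)=g'(b)=1$, and with $g'$ close in $L^1(0,b)$ to $1-\frac12\mathbf 1_{(1,1+\varepsilon)}$. The band $(1,b)$ is balanced. As the approximation improves,
$$\frac1{v(1,b)}\to1-\frac{\varepsilon}{2(1+2\varepsilon)},\qquad\frac1{v_0}\le\frac{g(1+\varepsilon)}{1+\varepsilon}\to1-\frac{\varepsilon}{2(1+\varepsilon)}.$$
So eventually $v(1,b)<v_0$, and Lemma 2.4 gives $k^*<1-g(1)/g(b)$. The right side tends to $1-1/(2+\frac32\varepsilon)<\frac12+\varepsilon$. ∎

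## Appendix B. Proofs

*Proof (of Lemma 2.3).* (i) On $[0,b]$ we have $\Phi_b'=g'/g'(b)-1$. Let $p_b$ be the solution of $g'(p)=g'(b)$ in $[0,x^*]$, or $0$ if there is none. The monotonicity and (2.2) follow. The bound $F_b\le g/g'(b)$ follows from the convexity of $g$ on $[b,\infty)$.

(ii) Call the function $f$. Then $(A_X-r)f=0$ on $(0,b)$ and $f'(b-)\ge f'(b+)$. For $x>b$, the assumption $\mu'<r$ gives
$$(A_X-r)f(x)\le\mu(b)-rwg(b)\le\mu(b)-\frac{rg(b)}{g'(b)}=-\frac{\sigma^2(b)g''(b)}{2g'(b)}\le0.$$
By the Itô–Tanaka formula, $e^{-rt}f(Y_t)$ is a non-negative local supermartingale. Hence it is a supermartingale.

(iii) On $(x^*,\infty)$ we have $\gamma'=-gg''/(g')^2<0$, and $1/g'$ decreases strictly. This gives the monotonicity in $b$. Strict concavity of $g$ on $[0,x^*]$ gives $\gamma(x^*)>0$. The function $xg'(x)-g(x)$ has derivative $xg''(x)\ge x^*g''(x)$ for $x\ge x^*$, so it tends to infinity. Hence $\gamma$ is eventually negative. The remaining claims follow from (i) with $b=\ell$, and from $\phi'>0$ on $(\ell,\infty)$. ∎

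*Proof (of Lemma 2.4).* Let $\bar b>x^*$ solve $g'(\bar b)=g'(0)$. The balanced bands are $(p_b,b)$ with $x^*<b<\bar b$, and $p_b$ decreases strictly and continuously from $x^*$ to $0$. Hence $1-g(p_b)/g(b)$ increases strictly and continuously from $0$ to $1$. This proves the claims about $(a^\circ,b^\circ)$.

The number $1/v(p_b,b)$ is the mean of $g'$ over the set $\{g'\le g'(b)\}$. It therefore increases strictly and continuously from $g'(x^*)$ to $g(\bar b)/\bar b$. We have $g'(x^*)<1/v_0$. Also $p_{\bar b}=0$ gives $\gamma(\bar b)<0$, so $\bar b>\ell$ and $g(\bar b)/\bar b>1/v_0$. This yields the threshold $k^*\in(0,1)$, at which $v(a^\circ,b^\circ)=v_0$.

Finally, let $k\le\frac12$ and $(a,b)=(a^\circ,b^\circ)$, with cost $c$. Then $g(b)-g(a)\le g(a)<g(\ell)$, and
$$v(a,b)=\frac1{g'(b)}+\frac{c}{g(b)-g(a)}.\tag{B.1}$$
If $b\le\ell$, this exceeds $v_0$. If $b>\ell$, apply Proposition 2.2(ii) to immediate liquidation from the surplus $\ell$. This gives $\ell-c\le g(\ell)/g'(b)$, and so
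$$v_0=\frac{\ell}{g(\ell)}\le\frac1{g'(b)}+\frac{c}{g(\ell)}<v(a,b).$$
Thus $k^*>\frac12$. ∎

*Proof (of Lemma 2.5).* (i) Tightness gives $C(b)=mb-(m+1)a(b)$ and $a'(b)=(1-k)g'(b)/g'(a(b))$. Hence
$$C'(b)=m\Big(1-\frac{g'(b)}{g'(a(b))}\Big).$$
For $b\le x^*$, concavity gives $g'(a(b))>g'(b)$. For $x^*<b<b^\circ$, we have $g'(a(b))>g'(a^\circ)=g'(b^\circ)>g'(b)$.

(ii) The relation $v(\hat b)=1/g'(\hat b)$ gives $\Phi_{\hat b}(\hat a)=C(\hat b)=\gamma(\hat b)$. By Lemma 2.3(i), this forces $0<\hat a<p_{\hat b}$. Hence $\gamma(\hat b)>0$, so $\hat b<\ell$, and also $g'(\hat a)>g'(\hat b)$.

For $b\ge b^\circ$ we have $a^\circ\le a(b)<b$, and therefore $g'(a(b))\le g'(b)$. It follows that $\hat b<b^\circ$. Since $v(\hat b)>v_0$, the maximum in (2.3) exists and exceeds $\hat b$.

Differentiating $v(b)g(b)=b+C(b)$ at $\hat b$ gives $g(\hat b)v'(\hat b)=C'(\hat b)>0$. Lastly, $v(b^\circ)<1/g'(x^*)$ gives $C(b^\circ)<\Phi_{x^*}(a^\circ)\le\gamma(x^*)$.

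(iii) The first claim is Lemma 2.4. If $k>k^*$, then (B.1) gives $1/g'(b^\circ)<v(b^\circ)<v_0$, so $b^\circ>\ell$. Moreover, $\phi(a(\ell))>0=\phi(\ell)$ means that $v(\ell)>v_0$. The claim follows by continuity. ∎

*Proof (of Proposition 3.3).* Write $\hat T=(\hat a,\hat b)$. For each $y>0$ we first construct a schedule $B_y$ with $R(y;B_y)>m$. For $y>\hat a$, take $B_y=\hat T$.

Let $N=\lfloor m\rfloor+1$, and fix $q\in(0,1)$ with
$$q^N>\max\{m/N,\ v_0/v(\hat b)\}.$$
For $0<y\le\hat a$, define $y^+>y$ by $g(y)=qg(y^+)$. Let $T_j^y$ consist of $j$ copies of $(y,y^+)$ followed by $\hat T$. By (3.3), the numbers $R_j=R(y;T_j^y)$ satisfy $R_0\le m$ and $R_j=q(1+R_{j-1})$. In particular $R_N\ge Nq^N>m$. Let $n\le N$ be the first index with $R_n>m$, and put $B_y=T_n^y$. This choice is Borel in $y$.

For $1\le j\le n$ and $x\le y^+$, (3.3) gives
$$R(x;T_j^y)\le1+R_{j-1}\le\frac1k,\qquad J(x;T_j^y)\ge q^jv(\hat b)g(x)\ge v_0g(x)\ge F_\ell(x).\tag{B.2}$$

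Now define a scheduled plan that starts with $T$ and obeys these rules.

- Once $\hat T$ is in force, it stays in force whatever happens.
- Otherwise, a skip puts the band $(0,\ell)$ in force.
- Otherwise, an unscheduled dividend that leaves $y>0$ puts $B_y$ in force.

After ruin the schedule is irrelevant. While $T_j^y$ with $j\ge1$ is in force as a tail of $B_y$, the surplus is at most $y^+$. The hypothesis, (B.2) and $F_{\hat b}\ge F_\ell$ therefore give
$$R(h)\le1/k,\qquad J(h)\ge F_\ell(x(h))\qquad\text{for all }h.\tag{B.3}$$
This includes (E1). Where $\hat T$ is in force, (E2) and (E3) hold as for the Markov plan. Let $h$ be any other history.

Condition (E3) is an equality for the prescribed dividend. It follows from (B.3) for $y=0$. It is vacuous for every other $y$, because $R(h\triangleright y)=R(y;B_y)>m$.

For (E2), note that $e^{-r(t\wedge\tau_1)}J(h^{t\wedge\tau_1})$ is a bounded martingale. Indeed, either $\tau_1=0$, or $J(h^t)$ is a constant multiple of $g(Y_t)$ for $t\le\tau_1$. For $t>\tau_1$ we have $J(h^t)=F_\ell(Y_t)$. The excessivity of $F_\ell$ and (B.3) now give
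$$\begin{aligned}\mathbb E\big(e^{-r\theta}J(h^\theta)\big)&\le\mathbb E\big(e^{-r\theta}J(h^\theta)\mathbf 1_{\{\theta\le\tau_1\}}+e^{-r\tau_1}F_\ell(Y_{\tau_1})\mathbf 1_{\{\theta>\tau_1\}}\big)\\&\le\mathbb E\big(e^{-r(\theta\wedge\tau_1)}J(h^{\theta\wedge\tau_1})\big)=J(h).\end{aligned}$$
∎

*Proof (of Lemma 3.4).* If (3.4) holds for $\lambda=0$, then it holds for all $\lambda>0$, and we may let $\lambda\searrow0$ in the conclusion. So assume $\lambda>0$. Put
$$\Delta(h)=J(h)-\lambda R(h)-F_b(x(h)),\qquad M=\sup_h\Delta(h)^+.$$
Then $M<\infty$, because $J(h)\le U(x(h))$ and $U-F_b$ is bounded.

Suppose that the plan pays at $h$, from $x=x(h)$ down to $y$, and let $h'=h\triangleright y$. By (E1) and (3.2), $R(h')\le m$ and
$$\Delta(h)=\big[J(h')-y-\lambda(1+R(h'))\big]-\Phi_b(x).$$
If $\Phi_b(x)\ge\gamma(b)$, then $\Delta(h)\le0$ by (3.4). Otherwise (2.2) gives $\Phi_b(x)\ge\Phi_b(y)$, and so $\Delta(h)\le\Delta(h')-\lambda$. In both cases $\Delta(h)\le(M-\lambda)^+$.

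For an arbitrary $h$, (3.1) and the excessivity of $F_b$ give
$$\Delta(h)\le\mathbb E\big(e^{-r\tau_1}\Delta(h^{\tau_1})\big)\le(M-\lambda)^+.$$
Thus $M\le(M-\lambda)^+$, which forces $M=0$. ∎

*Proof (of Theorem 5.1).* Differentiating $A_Xg=rg$ at $x^*$ gives $g'''(x^*)=2\kappa g'(x^*)$. Hence
$$g'(x^*+z)=g'(x^*)\big(1+\kappa z^2+o(z^2)\big).\tag{B.4}$$
It follows that
$$U(x)-F_b(x)\sim\kappa u\,(b-x^*)^2\qquad\text{as }b\searrow x^*.\tag{B.5}$$
For $x\le x^*$ this is immediate. For $x>x^*$, the left side is eventually $\gamma(x^*)-\gamma(b)$, and $\gamma'(b)\sim-2\kappa u_*(b-x^*)$.

Consider a band $(x^*-\alpha,x^*+\beta)$ with $\alpha,\beta>0$ and width $\delta=\alpha+\beta\to0$. Averaging (B.4) over it gives
$$1-v\,g'(x^*)=\frac\kappa3(\alpha^2-\alpha\beta+\beta^2)+o(\delta^2).\tag{B.6}$$
The bands $(a^\circ,b^\circ)$ and $(\hat a,\hat b)$ shrink to $x^*$, by Lemma 2.4 and $x^*<\hat b<b^\circ$. Tightness gives $\delta\sim ku_*$ for both.

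For $(\hat a,\hat b)$, the relation $v=1/g'(\hat b)$ gives $(\alpha-2\beta)(\alpha+\beta)=o(\delta^2)$. Hence $\beta\sim\delta/3$. The formula for $F_{\hat b}$ follows from (B.5), and (B.6) is asymptotic to $\kappa\delta^2/9$.

For a balanced band, (B.4) gives $\alpha\sim\beta$, so (B.6) is asymptotic to $\kappa\delta^2/12$. In particular $v(b^\circ)>v(\hat b)$ for small $k$. For $k\le k^*$,
$$\begin{aligned}\gamma(x^*)-\gamma(s^\dagger)&=\big[\Phi_{x^*}(x^*)-\Phi_{x^*}(a^\circ)\big]+U(a^\circ)\big(1-v(b^\circ)g'(x^*)\big)\\&=O(k^3)+\frac{\kappa u_*^3}{12}k^2\big(1+o(1)\big).\end{aligned}$$
Thus $(s^\dagger-x^*)^2\sim u_*^2k^2/12$, and (B.5) gives the formula for $F_{s^\dagger}$.

If $x>x^*$, then $V(x)=F_{s^\dagger}(x)$ for small $k$ by Theorem 4.1, and $u=u_*$. If $x\le x^*$, then (4.1) gives $V(x)=v(a,b)g(x)$ for the balanced band with $g(b)-g(a)=kg(x)$. Its width is $\delta\sim ku$, and (B.6) gives $U(x)-V(x)\sim\kappa u\delta^2/12$. ∎
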